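\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{thmtools, thm-restate}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hypertexnames=false, colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Simpler proofs for learning matchings and half graphs via edge queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge query reveals one entry of the adjacency matrix of a hidden bipartite graph. Mande, Sanyal and Zamaraev proved three main theorems on the number of such queries needed to learn matchings and half graphs. We give short proofs of all three.
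\begin{itemize}
    \item For general half graphs, we show that the rows can be partitioned around any pivot row deterministically, with a linear number of queries. Ordinary quicksort then learns the graph with $O(n\log n)$ expected queries. This one classical algorithm replaces their $O(n\log^2 n)$ randomized algorithm, their $O(n \log n)$ quantum algorithm, and their appeal to bipartite sorting.
    \item For matchings, we obtain the randomized $\Omega(n^2)$ bound by counting leaves, with no adversary argument.
    \item We derive the known tight quantum lower bounds for both classes from one elementary lemma, which we prove in full.
\end{itemize}
The only result used without proof is Grover's search, and only in the quantum upper bound for matchings.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a graph learning problem, an algorithm must identify a graph from a known class by asking few questions about it. The simplest question is an \emph{edge query}, which asks whether two given vertices are adjacent. Mande, Sanyal and Zamaraev~\cite{MSZ25} studied this model for two classes of bipartite graphs. They showed that matchings require a constant fraction of all possible classical queries, whereas a near-linear number suffices for half graphs.

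Their proofs draw on two adversary theorems, a quantum lower bound for sorting, a quantum lower bound from work on matrix scaling, and quantum search with an unknown number of solutions. Their tight randomized bound for half graphs is imported from work on sorting nuts and bolts. We show that a few direct arguments suffice.

\subsection{Results, techniques, and comparison with prior work}

We identify a bipartite graph with its $n\times n$ bipartite adjacency matrix. Let $I_n$ be the identity matrix, and let $L_n$ be the 0-1 matrix with $L_n(i,j)=1$ exactly when $i\ge j$. The classes $\cM_n$ (\emph{matchings}) and $\cC_n$ (\emph{column-permuted half graphs}) consist of the column permutations of $I_n$ and $L_n$, respectively. Permuting both the rows and the columns of $L_n$ gives the class $\cH_n$ of \emph{half graphs}. We write $\sD$, $\sR$ and $\sQ$ for the deterministic, bounded-error randomized and bounded-error quantum query complexities of learning a class.

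The three theorems below contain the three main theorems of~\cite{MSZ25}. Our principal contribution is the proof of the third.

\subsubsection{Matchings}

\begin{restatable}{theorem}{thmMatchings}\label{thm:matchings}
We have $\sD(\cM_n)=n(n-1)/2$, $\sR(\cM_n)=\Theta(n^2)$, and $\sQ(\cM_n)=\Theta(n^{1.5})$.
\end{restatable}

In~\cite{MSZ25}, the randomized lower bound is proved with Aaronson's adversary theorem~\cite{Aar04}, and again by double counting column swaps, because a plain count of leaves gives only $\Omega(n\log n)$. We observe that counting leaves does give $\Omega(n^2)$, since a computation on a matching sees at most $n$ ones. Counting paths with few positive answers is a standard device in combinatorial search.

The quantum bound is due to van Apeldoorn et al.~\cite{AGLNWW21}. Here its lower half is a short application of Lemma~\ref{lem:swap}. For the deterministic bound, whose proof was already short, we follow~\cite{MSZ25}.

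\subsubsection{Column-permuted half graphs}

\begin{restatable}{theorem}{thmColumns}\label{thm:columns}
Each of $\sD(\cC_n)$, $\sR(\cC_n)$ and $\sQ(\cC_n)$ is $\Theta(n\log n)$.
\end{restatable}

The quantum lower bound proved in~\cite{MSZ25} is $\Omega(n)$, and $\Omega(n\log n)$ is conjectured there. Senge~\cite[Section~10.33.36]{Sen26} recently reported a proof of the conjecture by a spectral adversary on exchanges of two columns. We use the same exchanges, and claim neither the bound nor that idea as new. We prove the stronger bound because it implies every other half graph lower bound in~\cite{MSZ25}.

Our Lemma~\ref{lem:swap} specializes Ambainis's weighted adversary argument~\cite{Amb06} to column exchanges. We apply it with the inverse-distance weights of H{\o}yer, Neerbek and Shi~\cite{HNS02} and the square-root weights from Schur's proof of Hilbert's inequality (see~\cite[Chapter~IX]{HLP52}). In this form the proof needs no matrix norms and comes down to one integral.

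\subsubsection{Half graphs}

\begin{restatable}{theorem}{thmHalf}\label{thm:half}
A classical quicksort algorithm learns every graph in $\cH_n$ without error, using at most $12n(1+\ln n)$ queries in expectation. This is optimal up to a constant factor even among quantum algorithms: both $\sR(\cH_n)$ and $\sQ(\cH_n)$ are $\Theta(n\log n)$.
\end{restatable}

The idea of running quicksort on the rows is from~\cite{MSZ25}. The difficulty is that comparing a row with the pivot requires finding a column where they differ, and there may be only one. In~\cite{MSZ25}, each comparison is a fresh search. For rows at distance $d$ it costs $O(n/d)$ expected queries by sampling and $O(\sqrt{n/d})$ by quantum search. Summing these costs and solving two recurrences gives $O(n\log^2 n)$ and $O(n\log n)$, respectively.

We let the comparisons share their work. A long search identifies proportionally many columns that no later comparison with the same pivot needs, so the whole partition has linear cost. This removes the sampling, the quantum search, the dependence on $d$, and the extra logarithm.

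The bound $\sR(\cH_n)=O(n\log n)$ was already known. As shown in~\cite{MSZ25}, it follows from the algorithms of Goswami and Jacob~\cite{GJ24} for perfectly interleaved nuts and bolts. Goswami and Jacob point out that, without equality tests, the usual quicksort step leaves overlapping subproblems. Their BackboneSort therefore maintains a global alternating chain of pivots with buckets, and refines all buckets in rounds. Our partition produces two independent subproblems, so no such structure is needed and the textbook analysis applies. The bound also follows from recent algorithms for much more general sorting problems~\cite{BF26,GJ26} (see also~\cite{DM26}), which are considerably more involved.

Two features of our partition have precedents. Villemaud, Sankagiri and Grossglauser~\cite{VSG25} alternate queries between two bins to decide which one contains a threshold. Paying for comparisons by discarding candidates is familiar from the exercise of finding the smallest nut and bolt in linear time~\cite{Ski}. We have not found their combination into a linear-cost partition in earlier work. Table~\ref{table:comparison} summarizes the changes.

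\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Bound & Earlier proof & Proof here\\
\hline\hline
$\sQ(\cH_n)=O(n\log n)$ & quicksort with quantum search & quicksort with Lemma~\ref{lem:partition}\\
$\sR(\cH_n)=O(n\log n)$ & reduction to bipartite sorting & the same algorithm\\
\hline
$\sR(\cM_n)=\Omega(n^2)$ & adversary theorem or double counting & counting leaves\\
\hline
$\sQ(\cM_n)=\Omega(n^{1.5})$ & quoted from~\cite{AGLNWW21} & Lemma~\ref{lem:swap}\\
$\sQ(\cC_n)=\Omega(n\log n)$ & spectral adversary~\cite{Sen26} & Lemma~\ref{lem:swap}\\
$\sQ(\cH_n)=\Omega(n\log n)$ & quoted from~\cite{HNS02} & $\cC_n\subseteq\cH_n$\\
\hline
\end{tabular}
\caption{\label{table:comparison}The proofs in~\cite{MSZ25} and~\cite{Sen26}, and their replacements.}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelims} fixes the model and proves the lemma behind the quantum lower bounds. Sections~\ref{sec:matchings} and~\ref{sec:half} treat matchings and half graphs. The algorithm in Section~\ref{subsec:general} can be read independently of the rest. Section~\ref{sec:conclusions} discusses what remains open.

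\section{Preliminaries}\label{sec:prelims}

Write $[n]=\{1,\dots,n\}$ and $h_n=\sum_{d=1}^n 1/d$, so that $\ln n\le h_n\le 1+\ln n$.

\subsection{Query complexity}

An algorithm \emph{learns} a class $\cG$ of 0-1 matrices if, given query access to the entries of any $M\in\cG$, it outputs $M$. A deterministic algorithm is a decision tree, and a randomized algorithm is a distribution over decision trees. A quantum algorithm starts in a fixed state, alternates input-independent unitaries with the query
\[
\ket{i,j,b,z}\longmapsto\ket{i,j,b\oplus M(i,j),z},
\]
and ends with a projective measurement. The quantities $\sD(\cG)$, $\sR(\cG)$ and $\sQ(\cG)$ are the least worst-case numbers of queries in these models. In the last two, the output must be correct with probability at least $2/3$ on every input.

Each model simulates the preceding one, so $\sQ(\cG)\le\sR(\cG)\le\sD(\cG)$. By Markov's inequality, an error-free algorithm of expected cost at most $q$ becomes a bounded-error algorithm when cut off after $3q$ queries. Our lower bounds thus also apply to expected cost.

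We quote the exact version of Grover's search.

\begin{lemma}[{\cite[Theorem~4]{BHMT02}}]\label{lem:grover}
If $x\in\{0,1\}^n$ is promised to contain exactly one $1$, a quantum algorithm can find its position with certainty using $O(\sqrt n)$ queries.
\end{lemma}

\subsection{Learning hidden column permutations}

\begin{lemma}\label{lem:swap}
Let $A$ be an $n\times n$ 0-1 matrix with distinct columns, and let $\cG$ be the class of its column permutations. Suppose that weights $w(a,b)=w(b,a)\ge0$ (for $a\ne b$), numbers $u_i(a)>0$, and $\lambda>0$ satisfy
\begin{equation}\label{eq:load}
\sum_{b\,:\,A(i,b)\ne A(i,a)} w(a,b)\,\frac{u_i(b)}{u_i(a)}\le\lambda
\qquad\text{for all } i,a\in[n].
\end{equation}
Then $\sQ(\cG)\ge W/(36\lambda)$, where $W=\sum_{a<b}w(a,b)$.
\end{lemma}

\begin{proof}
Index the inputs by permutations $\sigma$ of $[n]$, with $A_\sigma(i,j)=A(i,\sigma(j))$. Join $\sigma$ and $\tau$ by an edge of weight $w_{\sigma\tau}=w(a,b)$ if they differ by exchanging the values $a$ and $b$. Given an algorithm that learns $\cG$, let $\psi_\sigma$ be its current state on input $A_\sigma$, and put
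\[
\Phi=\sum_{\text{edges }\{\sigma,\tau\}}w_{\sigma\tau}\,|\langle\psi_\sigma,\psi_\tau\rangle|.
\]
Initially $\Phi=n!\,W/2$. At the end, the output $A_\sigma$ has probability $p\ge2/3$ in $\psi_\sigma$ and probability $q\le1/3$ in $\psi_\tau$, for $\tau\neq\sigma$. By Cauchy--Schwarz,
\[
|\langle\psi_\sigma,\psi_\tau\rangle|^2\le\Bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Bigr)^2
=1-\Bigl(\sqrt{p(1-q)}-\sqrt{q(1-p)}\Bigr)^2\le\frac89.
\]
Since $\sqrt{8/9}<17/18$, the algorithm must lower $\Phi$ by at least $n!\,W/36$. Input-independent unitaries preserve $\Phi$, so it suffices to show that a query lowers it by at most $\lambda\, n!$.

Let $\alpha_\sigma(i,j)$ be the norm of the component of $\psi_\sigma$ that queries $(i,j)$, so that $\sum_{i,j}\alpha_\sigma(i,j)^2=1$. The query changes $\langle\psi_\sigma,\psi_\tau\rangle$ by at most the sum of $2\alpha_\sigma(i,j)\alpha_\tau(i,j)$ over the entries where $A_\sigma$ and $A_\tau$ differ. For an edge $\{\sigma,\tau\}$ and such an entry, the exchanged values are $a=\sigma(j)$ and $b=\tau(j)$, and $A(i,a)\ne A(i,b)$. Use the bound
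\[
2\alpha_\sigma(i,j)\alpha_\tau(i,j)\le
\frac{u_i(b)}{u_i(a)}\,\alpha_\sigma(i,j)^2+\frac{u_i(a)}{u_i(b)}\,\alpha_\tau(i,j)^2
\]
and take the weighted sum over the edges. The coefficient of $\alpha_\sigma(i,j)^2$ is the left side of~\eqref{eq:load} with $a=\sigma(j)$. The total is therefore at most $\lambda\, n!$.
\end{proof}

\section{Learning matchings}\label{sec:matchings}

The three subsections below prove the three parts of Theorem~\ref{thm:matchings}.

\thmMatchings*

\subsection{Deterministic bounds}

Process the rows in order. In row $i$ there are $n-i+1$ unmatched columns, and querying all but one of them locates the $1$. The total cost is $\sum_i(n-i)=\binom n2$.

For the lower bound, answer each query with $0$ unless the earlier answers force a $1$. When a correct algorithm stops, exactly one matching fits the answers; relabel the columns so that it is $I_n$. Any matching that fits all the $0$-answers also fits the forced $1$-answers, by induction on time. Hence for each $i<j$, the matching obtained by exchanging columns $i$ and $j$ of $I_n$ contradicts a $0$-answer. So $(i,j)$ or $(j,i)$ was queried, which accounts for $\binom n2$ distinct queries. \qed

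\subsection{Randomized bounds}

The upper bound follows from the deterministic one. Given a randomized algorithm of cost $q$, averaging yields a decision tree of depth at most $q$ that is correct on at least $\frac23 n!$ matchings. We may assume that it never repeats a query.

These matchings reach distinct leaves, so none of their answer strings is a prefix of another. Each string has length at most $q$ and contains at most $n$ ones. Append ones and then zeros to obtain distinct strings of length $q+n$ with exactly $n$ ones. It follows that
\[
\frac23\,n!\le\binom{q+n}{n}\le\frac{(q+n)^n}{n!}.
\]
Since $n!\ge e(n/e)^n$, this gives $q\ge n^2/e^2-n$. \qed

\subsection{Quantum bounds}

Applying Lemma~\ref{lem:grover} to each row learns the matching with $O(n^{1.5})$ queries.

For the lower bound, use Lemma~\ref{lem:swap} with $A=I_n$ and $w\equiv1$. Set $u_i(i)=\sqrt n$, and $u_i(a)=1$ for $a\ne i$. The left side of~\eqref{eq:load} is $(n-1)/\sqrt n$ when $a=i$, and $\sqrt n$ otherwise. Thus $\sQ(\cM_n)\ge\binom n2/(36\sqrt n)=\Omega(n^{1.5})$. \qed

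\section{Learning half graphs}\label{sec:half}

\subsection{Learning column-permuted half graphs}

\thmColumns*

\begin{proof}
Each column consists of zeros followed by ones, so binary search learns it with $O(\log n)$ queries. It remains to bound $\sQ(\cC_n)$ from below. Use Lemma~\ref{lem:swap} with
\[
A=L_n,\qquad w(a,b)=\frac1{|a-b|},\qquad u_i(a)=\bigl|a-i-\tfrac12\bigr|^{-1/2}.
\]
We have $L_n(i,a)\ne L_n(i,b)$ exactly when $a$ and $b$ lie on opposite sides of $i+\frac12$. If $x$ and $y$ are their distances from this point, then $|a-b|=x+y$. The left side of~\eqref{eq:load} is therefore at most
\[
\sum_{y=\frac12,\frac32,\dots}\frac{\sqrt x}{(x+y)\sqrt y}
\le\int_0^\infty\frac{\sqrt x\,dy}{(x+y)\sqrt y}
=\int_0^\infty\frac{2\,dz}{1+z^2}=\pi,
\]
where we substituted $y=xz^2$. The inequality holds because the summand is convex in $y$, so its value at the midpoint of a unit interval is at most its integral over that interval. Finally, $W=\sum_{d=1}^{n}(n-d)/d=n(h_n-1)$, and hence $\sQ(\cC_n)\ge n(h_n-1)/(36\pi)$.
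\end{proof}

\subsection{Learning general half graphs}\label{subsec:general}

Let $M\in\cH_n$. Its rows have distinct hidden \emph{ranks} in $[n]$, as do its columns, and
\[
M(r,c)=1\iff\operatorname{rank}(r)\ge\operatorname{rank}(c).
\]
Call a set $R$ of rows and a set $C$ of columns a \emph{block} if, for some $s$ and $t\ge s-1$, the ranks in $R$ are $s,\dots,t$ and the ranks in $C$ are $s,\dots,\min\{t+1,n\}$. The whole matrix is a block, and every block has $|C|\le|R|+1$.

Algorithm~\ref{alg:learn} learns the entries of a block. The pivot row splits the columns into two lists. Every other row scans both lists at the same speed until it disagrees with the pivot. It then shortens \emph{only the list in which the disagreement was found}. If a scan reaches the end of one list, it continues in the other.

\begin{algorithm}[ht]
\caption{\textsc{Learn}$(R,C)$, which determines $M$ on a block $R\times C$}\label{alg:learn}
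\begin{algorithmic}[1]
\State If $R=\emptyset$, return.
\State Choose $p\in R$ uniformly at random and query $M(p,c)$ for all $c\in C$.
\State $C^-\gets\{c\in C: M(p,c)=1\}$, \ $C^+\gets C\setminus C^-$, \ $R^-\gets\emptyset$, \ $R^+\gets\emptyset$.
\State Copy $C^-$ and $C^+$ into lists $X^-$ and $X^+$, in any order.
\For{$r\in R\setminus\{p\}$}
    \State Query row $r$ alternately along $X^-$ and $X^+$, starting at the front of each,
    \Statex \hspace{3em} until reaching a column $c$ with $M(r,c)\ne M(p,c)$.
    \State If $c\in X^-$, add $r$ to $R^-$ and delete from $X^-$ the columns before $c$.
    \State If $c\in X^+$, add $r$ to $R^+$ and delete from $X^+$ the columns before $c$.
\EndFor
\State Record that $M$ is $0$ on $R^-\times C^+$ and $1$ on $R^+\times C^-$.\label{line:record}
\State Run \textsc{Learn}$(R^-,C^-)$ and \textsc{Learn}$(R^+,C^+)$.
\end{algorithmic}
\end{algorithm}

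\begin{lemma}\label{lem:partition}
Let $(R,C)$ be a block and let $p\in R$ be any pivot. Every scan finds a disagreement, and at the end of the loop $R^-$ and $R^+$ consist of the rows of $R$ ranked lower and higher than $p$, respectively. The call makes at most $6|R|$ queries outside its recursive calls.
\end{lemma}

\begin{proof}
Let $k$ be the rank of $p$, so that $C^-$ consists of the columns of $C$ of rank at most $k$. A lower row can disagree with $p$ only in $C^-$, and a higher row only in $C^+$. Thus any disagreement classifies the row correctly.

The column of rank $k$ starts in $X^-$, and \emph{every} lower row disagrees with $p$ there. Only lower rows delete from $X^-$, and they delete only columns where they agree with $p$. So this column is never deleted, and the scan of every lower row succeeds. Likewise, if $R$ has a higher row, then the column of rank $k+1$ starts in $X^+$. Every higher row disagrees with $p$ there, so this column is never deleted and their scans succeed too.

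A scan that deletes $d$ columns makes at most $2(d+1)$ queries, and each column is deleted at most once. Including the pivot row, the cost is at most
\[
|C|+2|C|+2(|R|-1)\le5|R|+1\le6|R|.\qedhere
\]
\end{proof}

\thmHalf*

\begin{proof}
Run Algorithm~\ref{alg:learn} on the whole matrix. Consider a call on a block with row ranks $s,\dots,t$ and a pivot of rank $k$. By Lemma~\ref{lem:partition}, the pairs $(R^-,C^-)$ and $(R^+,C^+)$ are the blocks with row ranks $s,\dots,k-1$ and $k+1,\dots,t$, and the entries recorded in Line~\ref{line:record} are correct. These entries, the pivot row and the two smaller blocks cover $R\times C$. By induction, the algorithm learns $M$.

The cost is given by the usual count for quicksort~\cite[Section~7.4]{CLRS}. Charge $6$ queries to each row of each call. The rows with ranks between $a$ and $b$, inclusive, stay together until one of them becomes a pivot, and each is equally likely to be the first. The row of rank $a$ belongs to the call with pivot rank $b$ exactly when that first pivot has rank $b$. So the expected cost is at most
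\[
6\sum_{a,b\in[n]}\frac1{|a-b|+1}\le12\,n h_n\le12\,n(1+\ln n).
\]
A quantum algorithm can run this procedure at the same cost. Since $\cC_n\subseteq\cH_n$, Theorem~\ref{thm:columns} gives the matching bound $\sR(\cH_n)\ge\sQ(\cH_n)\ge\sQ(\cC_n)=\Omega(n\log n)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Algorithm~\ref{alg:learn} uses randomness only to choose its pivots. A deterministic rule that finds a row in the middle half of a block with $O(|R|)$ queries would therefore give $\sD(\cH_n)=O(n\log n)$. Koml\'os, Ma and Szemer\'edi~\cite{KMS98} state this bound for the equivalent sorting problem, and a self-contained proof is requested in~\cite{MSZ25}. We leave open whether a simple pivot rule of this kind exists.

\end{document}
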